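# Estimating the precision in Beta regression without estimating the means: exact minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for high-dimensional Beta regression has treated the precision $\phi$ as known. We ask whether a constant precision can be learned from the responses alone, when each response has its own unknown mean. For Gaussian responses with bounded means, the corresponding minimax rate is logarithmic. We show that the Beta model behaves very differently, provided that the means do not all drift to 0 or 1. The responses determine $\phi$ modulo the integers, and its fractional part can be estimated at the rate $n^{-1/2}$ up to logarithmic factors. When $\phi$ lies in a known interval of length less than one, we find the exact minimax rate. For unrestricted means it is
$$n^{-1/2}(\log n)^{u}(\log\log n)^{2\lceil u\rceil-1},$$
where $u$ is the right endpoint of the interval. We also find the rate when the means lie in any given subinterval of $(0,1)$. The length restriction can be dropped from the upper bound under a generic condition on the means, or when consistent fitted means are available, however slowly they converge.

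**Keywords:** Beta regression, precision parameter, incidental parameters, semiparametric mixtures, minimax rates.

## 1. Introduction

Rates and proportions are commonly analysed with the Beta regression model of Ferrari and Cribari-Neto (2004). Covariates determine the mean of each response, and a precision parameter $\phi$ determines the spread around that mean. Like the noise variance in a linear model, the precision governs the width of intervals and the strength of shrinkage.

The model has recently been studied with more covariates than observations. Mai (2025) proposes a fractional posterior with a Horseshoe prior, and Ramezani and Slawski (2025) analyse the Lasso. Both take $\phi$ as known in their theory. After a sensitivity study, Mai remarks that $\phi$ might be estimated beforehand from the responses alone. This remark leads to our question. If every response has a different unknown mean, how much do the responses say about their common precision?

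The existing literature suggests that they say very little. In the Gaussian model with bounded means, the minimax error for the variance is of order $\log\log n/\log n$ (Kotekal, 2024). Ishwaran (1996, 1999) rules out the parametric rate for the structural parameter in several semiparametric mixtures, including the normal, gamma and Weibull ones. Beta mixtures are not even identifiable, because of a shift identity (Ahmad and Al-Hussaini, 1982; Nguyen and Gupta, 2026; Le et al., 2026). We know of no earlier rate for the Beta precision under arbitrary means.

We show that the problem is nearly parametric. As far as $\phi$ is concerned, the shift identity is the only obstruction, and it affects only the integer part. Suppose that $\phi\in[u_0,u_1]$ with $u_1-u_0<1$, and that the means lie in a compact subinterval of $(0,1)$ of length $w>0$. Then the minimax rate is
$$n^{-1/2}\,(\log n)^{u_1(1+w)/2}\,(\log\log n)^{2\lfloor u_1w\rfloor+1},$$
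and an explicit estimator attains it. We also determine the rate when the means may approach 0 and 1, as long as they do not all do so.

This has a consequence for regression with $p$ covariates, of which $s^*$ are active. In the Gaussian linear model, the noise level can be estimated with error $n^{-1/2}+s^*\log(p)/n$ (Sun and Zhang, 2012), and the second term cannot be removed in general (Ren et al., 2015). In Beta regression there is no such term. If $\phi$ lies in a known compact range and the means do not all drift to the boundary, the nearly parametric rate holds throughout the regime $s^*\log p=o(n)$, with no eigenvalue condition on the design.

Several ideas in our proofs have precedents. Matias (2002) and Butucea and Matias (2005) read a noise level from a Fourier transform at a slowly growing frequency. Reporting the smallest parameter value compatible with the data is in the spirit of Donoho (1988). Polyanskiy and Wu (2019) use complex analysis to bound the risk for functionals of mixtures. Our choice of frequency is guided by the logarithmic rates of polynomial approximation under exponential weights (Freud et al., 1978), and interpolation with Blaschke products is classical (Walsh, 1935).

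Section 2 describes the model and what it identifies. Section 3 gives the estimator, Section 4 states the main results, and Section 5 discusses their limitations. The proofs are in Appendix A.

## 2. Problem and Method

### 2.1. Beta regression with arbitrary means

Let $(\mu_i,y_i)$, $i=1,\dots,n$, be independent pairs with
$$y_i\mid\mu_i\sim\mathrm{Beta}\big(\phi\mu_i,\phi(1-\mu_i)\big). \tag{1}$$
The means $\mu_i\in(0,1)$ are unobserved and may be random or deterministic. The model contains Beta regression, $\mu_i=\mathrm{logit}^{-1}(X_i^\top\beta_0)$, in every dimension and for every $\beta_0$. Any other link is also covered.

Let $G$ be the average of the laws of $\mu_1,\dots,\mu_n$, and let $B$ be the Beta function. Define $\nu$ as the image of the measure $G(d\mu)/B(\phi\mu,\phi(1-\mu))$ under $\mu\mapsto a=\phi\mu$. The average density of the variables $z_i=\mathrm{logit}\,y_i$ is then
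$$f_{\phi,G}(z)=(1+e^z)^{-\phi}M(z),\qquad M(z)=\int e^{az}\,\nu(da). \tag{2}$$
With $\mathrm i=\sqrt{-1}$, put
$$\omega_j=\int a^je^{-\mathrm i\pi a}\,\nu(da)=M^{(j)}(-\mathrm i\pi).$$

### 2.2. What the responses determine

The means enter (2) through an entire function, whereas the precision produces singularities at $z=\pm\mathrm i\pi$. An entire factor can change the order of a singularity only by an integer. This gives the first two parts of the next result.

**Proposition 1.**

(a) *If $f_{\phi,G}=f_{\phi',G'}$, then $\phi-\phi'\in\mathbb Z$. If moreover $\omega_0\ne0$, then $\phi'\ge\phi$.*

(b) *Responses that follow (1) with precision $\phi$ also follow (1) with precision $\phi+1$, for suitable random means.*

(c) *Let the $\mu_i$ be i.i.d. and not almost surely constant, with $\mathbb E|z_1|<\infty$. If a single Beta law is fitted to the responses by maximum likelihood, the fitted precision converges almost surely to a value strictly below $\phi$.*

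Part (b) is the known shift identity. Part (c) shows that the obvious estimator from the responses is inconsistent.

Our method looks for the singularity directly. Multiplying (2) by $(1+e^z)^u$ removes it when $u=\phi$. We test for this with functions that are almost orthogonal to every possible $M$, but still respond to a singularity at distance $\pi$ from the real line.

## 3. Estimation via Fourier test functions

The procedure takes a range $[u_0,u_1]$ for the precision, a range $I=[\mu_-,\mu_+]\cap(0,1)$ for the means, and a threshold $\lambda\ge1$. Here $0<u_0<u_1$ and $0\le\mu_-<\mu_+\le1$, so $I=(0,1)$ is allowed. Put
$$w=\mu_+-\mu_-,\qquad \kappa=\frac{u_1(1+w)}2,\qquad m=\begin{cases}\lfloor u_1w\rfloor&\text{if $I$ is compact},\\ \lceil u_1w\rceil-1&\text{otherwise}.\end{cases}$$
Thus $m$ is the largest integer that is the distance between two points of $u_1I$.

* **Step 1.** Set $k=2\log n$, $T=(\kappa/\pi)\log k$ and $s_0=\kappa/2+\mathrm iT$.

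* **Step 2.** For $j=0,\dots,2m$ and $0<\operatorname{Re}s<\kappa$, define
$$Q_j(s)=(s-s_0)^j\exp\Big\{(s-s_0)^2-\frac{k}{\sin(\pi s/\kappa)}\Big\},\qquad q_j(z)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\kappa/2}Q_j(s)e^{-sz}\,ds.$$

* **Step 3.** With $\ell(z)=\log(1+e^z)-\mu_-z/2$, compute
$$S_j(u)=\frac1n\sum_{i=1}^ne^{u\ell(z_i)}q_j(z_i).$$

* **Step 4.** Return
$$\hat\phi=\min\Big\{u\in[u_0,u_1]:\ \max_{j\le2m}|S_j(u)|\le\lambda/\sqrt n\Big\},$$
with $\hat\phi=u_1$ if the set is empty.

The procedure does not use the covariates, and it estimates neither the means nor their distribution.

## 4. Theoretical results

We work under three conditions.

**Assumption 1.** The precision satisfies $\phi\in[u_0,u_1]$.

**Assumption 2.** Almost surely, $\mu_i\in I$ for every $i$.

**Assumption 3.** For a constant $v>0$, we have $n^{-1}\sum_i\mathbb E\,y_i(1-y_i)\ge v$.

Assumption 2 is empty when $I=(0,1)$. A bounded linear predictor, as assumed by Mai (2025) and by Ramezani and Slawski (2025), corresponds to a compact $I$. In that case Assumption 3 holds automatically for small $v$. In general, Assumption 3 only prevents nearly all of the means from approaching 0 or 1, and the estimator does not need to know $v$.

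Define
$$\varepsilon_n=n^{-1/2}(\log n)^{\kappa}(\log\log n)^{2m+1}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. There are constants $C$ and $n_0$, depending only on $u_0,u_1,I,v$, and in (b) also on $c_0$, such that the following hold for $n\ge n_0$ and $\lambda\ge1$.*

(a) *If $u_1-u_0<1$, then*
$$\mathbb P\big[\,0\le\phi-\hat\phi\le C\lambda\varepsilon_n\big]\ge1-C/\lambda^2.$$

(b) *If $|\omega_0|\ge c_0>0$, then, whatever the length of $[u_0,u_1]$,*
$$\mathbb P\big[\,0\le\phi-\hat\phi\le C\lambda n^{-1/2}(\log n)^\kappa\log\log n\big]\ge1-C/\lambda^2.$$

Every factor in $\varepsilon_n$ is necessary.

**Theorem 2.** *For any $u_0<u_1$ and $I$, there are $c,v_0>0$ such that, for $v\le v_0$ and all large $n$,*
$$\inf_{\tilde\phi}\ \sup\ \mathbb P\big[\,|\tilde\phi-\phi|\ge c\,\varepsilon_n\big]\ge1/3.$$
*The infimum is over all estimators based on $y_1,\dots,y_n$. The supremum is over models (1) with i.i.d. means that satisfy Assumptions 1–3.*

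*If $I$ is compact, the same bound holds in Beta regression with any known fixed design of rank $n$. The supremum is then over $\phi\in[u_0,u_1]$ and all $\beta_0$ whose means lie in $I$.*

We draw three conclusions.

i) On an interval of length less than one, $\varepsilon_n$ is the minimax rate. For $I=(0,1)$, Proposition 1(b) shows that the length restriction in Theorem 1(a) cannot be relaxed.

ii) The condition in Theorem 1(b) is generic. Let the means be i.i.d. from any fixed $G$. Then
$$\omega_0=\int\frac{e^{-\mathrm i\pi\phi\mu}}{B(\phi\mu,\phi(1-\mu))}\,G(d\mu)$$
is analytic in $\phi>0$, and its imaginary part is negative for $\phi\le1$. It therefore has finitely many zeros in $[u_0,u_1]$. At every other $\phi$, the estimator recovers the integer part as well.

iii) For bounded linear predictors, a design of rank $n$ and no sparsity, the covariates do not improve the minimax rate.

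When the range for $\phi$ is long and nothing is known about $\omega_0$, the following still holds.

**Proposition 2.** *Let Assumptions 1–3 hold, with $u_0<u_1$ arbitrary.*

(a) *There is an estimator $\check\phi$, based on the responses alone, such that*
$$\operatorname{dist}(\check\phi-\phi,\mathbb Z)\le n^{-1/2}(\log n)^{u_1+2}$$
*with probability tending to one, uniformly over the model.*

(b) *Suppose that fitted means with $n^{-1}\sum_i(\hat\mu_i-\mu_i)^2\to0$ in probability are available. Then for each $\lambda\ge1$ there is an estimator $\bar\phi$ with*
$$\mathbb P\big[\,|\bar\phi-\phi|\le C\lambda\varepsilon_n\big]\ge1-C/\lambda^2-o(1).$$

The fitted means in (b) may be computed from the same data, and their rate of convergence does not enter $\varepsilon_n$. In sparse regression they exist whenever $\|\beta_0\|_0\le s^*$ for a known $s^*$ with $s^*\log p=o(n)$. Indeed, the $s^*$-sparse mean functions form a bounded VC-subgraph class of index $O(s^*\log p)$. By the usual maximal inequality (van der Vaart and Wellner, 1996), least squares over this class has in-sample squared error $O_P(\sqrt{s^*\log(p)/n})$.

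## 5. Discussion and Conclusion

The precision of a Beta law is the order of a complex singularity of its density on the logit scale. Mixing over the mean changes that order only by an integer. This is why $n$ unknown means cost only logarithmic factors here, although they destroy every polynomial rate in the Gaussian model. The upper bounds also apply to Dirichlet responses with a common total concentration, since a single coordinate follows (1).

The results are asymptotic, and we have not tracked the constants. We expect them to deteriorate quickly for large $\phi$, where the Beta law is close to a Gaussian one, and we make no claim about performance at ordinary sample sizes. The method also relies on the exact Beta form and on a constant precision. Under sparsity, Proposition 2(b) gives only an upper bound. Finding the sparsity level at which the logarithmic factors first become necessary remains open.

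## Appendix A. Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. They depend only on the quantities listed in the relevant theorem.

Uniformly in $\phi\in[u_0,u_1]$ and $\mu\in(0,1)$,
$$\frac1{B(\phi\mu,\phi(1-\mu))}\asymp\mu(1-\mu),\qquad \mathbb E[y(1-y)\mid\mu]=\frac{\phi\,\mu(1-\mu)}{1+\phi}. \tag{3}$$
Under Assumptions 1–3, the measure $\nu$ is therefore carried by $\phi I$ and satisfies
$$c\le\nu(\mathbb R)\le C,\qquad \nu\{a:\min(a,\phi-a)<\epsilon\}\le C\epsilon\quad(\epsilon>0). \tag{4}$$

We also use the standard estimate
$$\Gamma(x+\alpha)/\Gamma(x+\alpha')=x^{\alpha-\alpha'}\{1+O(1/|x|)\},\qquad |x|\to\infty. \tag{5}$$
It holds uniformly for bounded real $\alpha,\alpha'$ in any sector $|\arg x|\le\pi-\epsilon$ (Olver et al., 2010, §5.11).

### A.1. Lemmas

The first three lemmas are under Assumptions 1–3, with $k$ and $T$ as in Section 3.

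**Lemma 1.** *We have $\max_{0\le j\le m}|\omega_j|\ge c$.*

**Lemma 2.** *We have*
$$\mathbb E\sup_{u\in[u_0,\phi]}\max_{j\le2m}|S_j(u)-\mathbb ES_j(u)|^2\le C/n.$$

**Lemma 3.** *We have $\max_{j\le 2m}|\mathbb ES_j(\phi)|\le C/n$. If $u_1-u_0<1$ and $u\in[u_0,\phi)$, then*
$$\max_{j\le2m}|\mathbb ES_j(u)|\ge c\,(\phi-u)\,k^{-\kappa}T^{-2m-1}-C/n.$$
*If $|\omega_0|\ge c_0$, this holds for any $u_0<u_1$, with $T^{-1}$ in place of $T^{-2m-1}$.*

The next two lemmas serve the lower bound. In them $\phi=u_1$, $k$ is any sufficiently large integer, and $T=(\kappa/\pi)\log k$.

**Lemma 4.** *There are $a_-<a_+$ and a positive measure $\nu_*$ on $[a_-,a_+]$ with the following properties.*

(i) *Both $a_--\phi\mu_-$ and $\phi\mu_+-a_+$ lie in $[k^{-1/2},C/T]$.*

(ii) *For real $z$, $M_*(z):=\int e^{az}\nu_*(da)\ge c(1+z^2)^{-1}\max(e^{a_-z},e^{a_+z})$.*

(iii) *$\int B(a,\phi-a)\,\nu_*(da)\le C$, and hence $\nu_*(\mathbb R)\le C$.*

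(iv) *$\int P(a)e^{-\mathrm i\pi a}(\mathrm iT-a)^{-m}\,\nu_*(da)=0$ for every polynomial $P$ of degree less than $m$.*

Put $\sigma_-=a_-/2$ and $\sigma_+=(\phi+a_+)/2$, and define
$$\|g\|_*^2=\int|g(z)|^2(1+z^2)\min(e^{-2\sigma_-z},e^{-2\sigma_+z})\,dz.$$

**Lemma 5.** *There is a real signed measure $h$ on $[a_-,a_+]$, of total variation at most $e^{Ck}$, such that $H(z)=\int e^{az}h(da)$ satisfies*
$$\big\|M_*(z)\log(1+e^z)-H(z)\big\|_*\le Ck^{-\kappa}T^{-2m-1}.$$

The lemmas are proved in Section A.3.

### A.2. Proofs of the main results

**Proof of Proposition 1.** (a) Let $\tilde M$ be the function in (2) for $(\phi',G')$. Both $M$ and $\tilde M$ are nonzero entire functions. The identity $\tilde M=(1+e^z)^{\phi'-\phi}M$ extends from the real line to $|\operatorname{Im}z|<\pi$. Hence
$$|\tilde M(\mathrm it)/M(\mathrm it)|\asymp(\pi-t)^{\phi'-\phi}\qquad\text{as }t\uparrow\pi.$$
Since $\tilde M/M$ is meromorphic, the exponent is an integer. If $\phi'<\phi$, then $M=(1+e^z)^{\phi-\phi'}\tilde M$ vanishes at $-\mathrm i\pi$, so $\omega_0=0$.

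(b) Multiplying a Beta density by $y+(1-y)$ gives
$$\mathrm{Beta}(a,b)=\tfrac a{a+b}\,\mathrm{Beta}(a+1,b)+\tfrac b{a+b}\,\mathrm{Beta}(a,b+1).$$
Apply this to each observation independently.

(c) Let $\psi$ be the digamma function and put $g_\phi(\mu)=\psi(\phi\mu)-\psi(\phi)$. The Beta laws form a regular exponential family, so the fit converges almost surely to the solution $(\mu',\phi')$ of
$$g_{\phi'}(\mu')=\mathbb E\,g_\phi(\mu_1),\qquad g_{\phi'}(1-\mu')=\mathbb E\,g_\phi(1-\mu_1).$$
The function $g_\phi(\mu)$ is increasing and strictly concave in $\mu$. It is also increasing in $\phi$, because
$$x\psi'(x)=\int_0^\infty e^{-t}\frac{t/x}{1-e^{-t/x}}\,dt$$
is decreasing. If $\phi'\ge\phi$, Jensen's inequality gives both $\mu'<\mathbb E\mu_1$ and $1-\mu'<1-\mathbb E\mu_1$, which is impossible. ∎

**Proof of Theorem 1.** By Lemma 2, with probability at least $1-C/\lambda^2$,
$$|S_j(u)-\mathbb ES_j(u)|\le\lambda/(2\sqrt n)\qquad\text{for all }j\le 2m\text{ and }u\in[u_0,\phi].$$
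On this event, the first claim of Lemma 3 shows that $\phi$ belongs to the set in Step 4. Thus $\hat\phi\le\phi$, and $\max_j|\mathbb ES_j(u)|\le3\lambda/(2\sqrt n)$ at $u=\hat\phi$. The two lower bounds of Lemma 3 now give (a) and (b). ∎

**Proof of Theorem 2.** Take $\phi=u_1$, $k=\lfloor c_1\log n\rfloor$ and $\delta=\theta\varepsilon_n$ with $\theta\in(0,1]$. Choose $c_1$ so small that the factors $e^{Ck}$ below are at most $n^{1/4}$.

Write $h=h_+-h_-$ for the Jordan decomposition of the measure in Lemma 5, and put $H_\pm(z)=\int e^{az}h_\pm(da)$. Set
$$(\phi_0,\nu_0)=(\phi,\ \nu_*+\delta h_+),\qquad(\phi_1,\nu_1)=(\phi-\delta,\ \nu_*+\delta h_-),$$
and let $g_j(z)=(1+e^z)^{-\phi_j}\int e^{az}\nu_j(da)$ for $j=0,1$.

We first check that these define admissible models. Since $\delta=o(k^{-1/2})$, Lemma 4(i) gives $[a_-,a_+]\subset\phi_jI$. It also gives $B(a,\phi_j-a)\asymp B(a,\phi-a)\le C\sqrt k$ on that interval. By Lemma 4(ii) and (iii),
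$$N_j:=\int g_j(z)\,dz=\int B(a,\phi_j-a)\,\nu_j(da)\in[c,C].$$
Hence $f_j=g_j/N_j$ equals $f_{\phi_j,G_j}$ for a probability measure $G_j$ on $I$. As $\nu_j(\mathbb R)/N_j\ge c$, (3) shows that Assumption 3 holds with some $v_0>0$.

Next, with $\Lambda=\log(1+e^z)$,
$$(1+e^z)^\phi(g_1-g_0)=\delta(\Lambda M_*-H)+(e^{\delta\Lambda}-1-\delta\Lambda)M_*+\delta(e^{\delta\Lambda}-1)H_-.$$
By Lemma 5, the first term has $\|\cdot\|_*$-norm at most $C\theta/\sqrt n$. The other two are bounded pointwise by
$$\delta^2e^{Ck}(1+z^2)e^{\delta|z|}\max(e^{a_-z},e^{a_+z}).$$
Both $a_-$ and $\phi-a_+$ are at least $k^{-1/2}$, so their norm is at most
$$\delta^2e^{Ck}\Big\{\int(1+z^2)^3e^{(2\delta-k^{-1/2})|z|}\,dz\Big\}^{1/2}=o(\theta/\sqrt n).$$

Now $g_0\ge(1+e^z)^{-\phi}M_*$, and Lemma 4(ii) gives
$$\frac{(1+e^z)^{-\phi}}{M_*(z)}\le C(1+z^2)\min(e^{-2\sigma_-z},e^{-2\sigma_+z}).$$
Therefore
$$\int(\sqrt{f_1}-\sqrt{f_0})^2\le\frac4{N_0}\int(\sqrt{g_1}-\sqrt{g_0})^2\le\frac4{N_0}\int\frac{(g_1-g_0)^2}{g_0}\le\frac{C\theta^2}n.$$
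The total variation distance between $f_0^{\otimes n}$ and $f_1^{\otimes n}$ is thus at most $C\theta$, which is below $1/3$ for small $\theta$. By Le Cam's two-point argument, every estimator errs by at least $\delta/2$ with probability at least $1/3$ under one of the two laws.

Finally, a design of rank $n$ realises every vector of means in $I^n$. The supremum over $\beta_0$ then dominates the average over means drawn from $G_j^{\otimes n}$, and the same bound follows. ∎

**Proof of Proposition 2.** (a) Run the procedure with $I=(0,1)$ and $\lambda=(\log n)^{1/3}$ on each of the intervals
$$[u_1+j/3,\ u_1+(j+2)/3],\qquad j=0,1,2.$$
At least two of them contain a point of $\phi+\mathbb N_0$. By Proposition 1(b), that point is a valid precision for the data. Assumption 3 is unaffected, since it concerns only the law of the responses.

By Theorem 1(a), with probability tending to one, two of the three estimates are within $r_n=o(n^{-1/2}(\log n)^{u_1+2})$ of $\phi$ in $\mathbb R/\mathbb Z$. Let $\check\phi$ be either member of the closest pair of estimates in $\mathbb R/\mathbb Z$. It is then within $3r_n$ of $\phi$.

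(b) Let $V=n^{-1}\sum_i\mathbb E\,y_i(1-y_i)\ge v$. We have $n^{-1}\sum_i\mathbb E(y_i-\mu_i)^2=V/\phi$. By Chebyshev's inequality and the triangle inequality,
$$\tilde\phi=\frac{\sum_iy_i(1-y_i)}{\sum_i(y_i-\hat\mu_i)^2}$$
is consistent.

Fix finitely many nondegenerate closed subintervals of $[u_0,u_1]$, each of length at most $1/2$, such that every subset of $[u_0,u_1]$ of diameter at most $1/4$ lies in one of them. Run the procedure on one that contains $[\tilde\phi-1/8,\tilde\phi+1/8]\cap[u_0,u_1]$. This interval contains $\phi$ with probability tending to one. Apply Theorem 1(a) with a union bound over the subintervals containing $\phi$. The rate for each is at most $\varepsilon_n$, because $\kappa$ and $m$ are nondecreasing in the right endpoint. ∎

### A.3. Proofs of the lemmas

**Proof of Lemma 1.** Suppose that no such $c$ exists. By weak compactness and (4), there are $\phi\in[u_0,u_1]$ and a nonzero positive measure $\nu$ on $[\phi\mu_-,\phi\mu_+]$ with $\omega_0=\dots=\omega_m=0$. By the second part of (4), this limit has no mass at $0$ or $\phi$, so it is carried by $\phi I$.

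The interval $\phi I$ has no two points at distance $m+1$. With $d=\phi\mu_-$, it therefore lies in $[d,d+m+1]$ and omits at least one endpoint. The function
$$\sin\{\pi(a-d)\}\prod_{j=1}^m(a-d-j)$$
does not change sign on $[d,d+m+1]$, and its $\nu$-integral is zero. Hence $\nu$ is carried by $\{d,\dots,d+m+1\}\cap\phi I$, which has at most $m+1$ points. The equations $\omega_0=\dots=\omega_m=0$ then form a Vandermonde system and force $\nu=0$, a contradiction. ∎

**Proof of Lemma 2.** For $0<x<\pi$ and real $x'$,
$$\operatorname{Re}\frac1{\sin(x+\mathrm ix')}=\frac{\sin x\cosh x'}{\sin^2x+\sinh^2x'}>0. \tag{6}$$
It follows that
$$|Q_j(\sigma+\mathrm it)|\le Ce^{-(t-T)^2/2},\qquad0<\sigma<\kappa. \tag{7}$$
The line defining $q_j$ can thus be moved to $\operatorname{Re}s=\sigma$ for any $\sigma\in(0,\kappa)$. Plancherel's theorem gives $\int|q_j|^2e^{2\sigma z}dz\le C$, and Fatou's lemma extends this bound to $\sigma=0$ and $\sigma=\kappa$.

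Put $\xi_i=e^{\phi\ell(z_i)}q_j(z_i)$. By (2) and (4),
$$\frac1n\sum_i\mathbb E|\xi_i|^2=\int|q_j|^2(1+e^z)^\phi e^{-\phi\mu_-z}M(z)\,dz\le C\int|q_j|^2(1+e^{2\kappa z})\,dz\le C.$$

The summands of $S_j(u)$ are $e^{-(\phi-u)\ell(z_i)}\xi_i$, and $\ell\ge0$. Symmetrize with Rademacher signs $\epsilon_i$, condition on the data, and order the observations by increasing $\ell(z_i)$. For $u\le\phi$, the weights $e^{-(\phi-u)\ell(z_i)}$ then decrease and lie in $(0,1]$. Abel summation gives
$$\sup_{u\le\phi}\Big|\sum_i\epsilon_ie^{-(\phi-u)\ell(z_i)}\xi_i\Big|\le\max_{r\le n}\Big|\sum_{i\le r}\epsilon_i\xi_i\Big|.$$
Symmetrization and Doob's inequality each cost a factor of 4, so
$$\mathbb E\sup_{u\in[u_0,\phi]}|S_j(u)-\mathbb ES_j(u)|^2\le\frac{16}{n^2}\sum_i\mathbb E|\xi_i|^2\le\frac Cn.$$
Summing over $j$ completes the proof. ∎

**Proof of Lemma 3.** Put $\delta=\phi-u\ge0$. For $a=\phi\mu$ with $\mu\in I$, let
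$$b=a-u\mu_-/2,\qquad\sigma=u(\mu-\mu_-/2).$$
Then $0<\sigma<\kappa$ and $b-\sigma=\delta\mu$. By (2),
$$\mathbb ES_j(u)=\int J(a)\,\nu(da),\qquad J(a)=\int q_j(z)e^{bz}(1+e^z)^{-\delta}\,dz.$$
If $\delta=0$, Fourier inversion gives $J(a)=Q_j(\sigma)=O(e^{-k})$. This proves the first claim.

Now let $\delta>0$. Writing $q_j$ as an integral over $\operatorname{Re}s=\sigma$ and applying Fubini's theorem, we get
$$J(a)=\frac1{2\pi\mathrm i\,\Gamma(\delta)}\int_{\operatorname{Re}s=\sigma}Q_j(s)\,\Gamma(b-s)\,\Gamma(s-b+\delta)\,ds.$$
Note that $1/\Gamma(\delta)\asymp\delta$.

*Step 1: low frequencies.* All poles of the integrand are real. We may therefore deform the line into the two segments
$$s=(1-t)\sigma+t\kappa/2\pm\mathrm it\kappa/(2\pi),\qquad0\le t\le1,$$
continued by vertical half-lines on $\operatorname{Re}s=\kappa/2$.

On the segments, write $\pi s/\kappa=x+\mathrm ix'$. Then $|\sinh x'|=\sinh(t/2)\le t\le\sin x$, so the expression in (6) is at least $1/2$. Hence $|Q_j|\le Ce^{-k/2}=C/n$.

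The segments meet the real axis at an angle bounded away from zero. The poles of the two Gamma factors are at distance at least $\delta\mu$ and $\delta(1-\mu)$ from $\sigma$, respectively. By the Cauchy–Schwarz inequality, the segments contribute at most
$$\frac{C\delta}n\int_0^1\frac{dt}{(\delta\mu+t)(\delta(1-\mu)+t)}\le\frac C{n\sqrt{\mu(1-\mu)}}.$$
By (3), the integral of this bound against $\nu$ is $O(1/n)$.

*Step 2: the main term.* On the half-lines the Gamma factors are bounded. By (7), the part with $|\operatorname{Im}s-T|>T/2$ contributes $O(\delta e^{-T^2/8})$.

On the remaining part put $x=s-b$. The reflection formula gives
$$\Gamma(-x)\Gamma(x+\delta)=\frac{2\pi\mathrm i\,e^{\mathrm i\pi x}}{1-e^{2\pi\mathrm ix}}\,F(x),\qquad F(x)=\frac{\Gamma(x+\delta)}{\Gamma(x+1)}.$$
Here $|e^{2\pi\mathrm ix}|\le e^{-\pi T}$, and $|F(x)|\le CT^{\delta-1}$ by (5). Define
$$R(s)=\int e^{-\mathrm i\pi b}F(s-b)\,\nu(da),\qquad W(\tau)=\exp\Big\{-\tau^2-\pi\tau-\frac k{\cosh(\pi(T+\tau)/\kappa)}\Big\}.$$
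Substituting $s=s_0+\mathrm i\tau$ and using $|e^{\mathrm i\pi s_0}|=k^{-\kappa}$, we obtain
$$|\mathbb ES_j(u)|\ge\frac{k^{-\kappa}}{\Gamma(\delta)}\bigg\{\Big|\int_{-T/2}^{T/2}\tau^jR(s_0+\mathrm i\tau)W(\tau)\,d\tau\Big|-Ce^{-T}\bigg\}-\frac Cn. \tag{8}$$
Because $e^{\pi T/\kappa}=k$, we have $W\ge e^{-3-\pi}$ on $[0,1]$.

*Step 3: reduction to a polynomial.* By (5), $|R|\le CT^{\delta-1}$ on the disc $|s-s_0|\le3T/4$. Let $P$ be the Taylor polynomial of $R$ of degree $2m$ at $s_0$, and let $\|P\|$ be the largest modulus of its coefficients in powers of $s-s_0$. Cauchy's estimates give
$$|R(s)-P(s)|\le CT^{\delta-2m-2}|s-s_0|^{2m+1},\qquad|s-s_0|\le T/2. \tag{9}$$
Expanding $\overline{P(s_0+\mathrm i\tau)}$ in powers of $\tau$, and integrating over $[-T/2,T/2]$, we have
$$c\|P\|^2\le\int|P(s_0+\mathrm i\tau)|^2W\,d\tau\le C\|P\|\max_{j\le2m}\Big|\int\tau^jP(s_0+\mathrm i\tau)W\,d\tau\Big|.$$
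Together with (8) and (9), this yields
$$\max_{j\le2m}|\mathbb ES_j(u)|\ge\frac{k^{-\kappa}}{\Gamma(\delta)}\big\{c\|P\|-CT^{\delta-2m-2}\big\}-\frac Cn. \tag{10}$$
If $|\omega_0|\ge c_0$, then (5) gives
$$\|P\|\ge|R(s_0)|\ge T^{\delta-1}(c_0-C/T).$$
Since $T^\delta\ge1$, the last claim of the lemma follows.

*Step 4: limits on cancellation.* Now assume $u_1-u_0<1$, so that $\delta$ is bounded away from 1. The forward differences of $F$ are
$$\Delta^jF(x)=(\delta-1)\cdots(\delta-j)\,\frac{\Gamma(x+\delta)}{\Gamma(x+j+1)},$$
and the factors $\delta-1,\dots,\delta-m$ are bounded away from zero. The functions $\Gamma(x+m+1)/\Gamma(x+j+1)$, $0\le j\le m$, form a fixed basis of the polynomials of degree at most $m$.

Take $x=s_0-b$. For $r\le m$, the power $a^r=(s_0+u\mu_-/2-x)^r$ has coefficients $O(T^m)$ in this basis. Consequently
$$\Big|\int a^re^{-\mathrm i\pi b}\frac{\Gamma(x+\delta)}{\Gamma(x+m+1)}\,\nu(da)\Big|\le CT^m\max_{j\le m}|\Delta^jR(s_0)|\le CT^m\max_{j\le m}|R(s_0+j)|.$$
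By (5), the left side is at least $T^{\delta-m-1}(|\omega_r|-C/T)$. Lemma 1 then gives
$$\max_{j\le m}|R(s_0+j)|\ge cT^{\delta-2m-1}.$$
By (9), $\|P\|\ge cT^{\delta-2m-1}$. Substituting in (10) completes the proof. ∎

**Proof of Lemma 4.** By definition, $m\le\phi w$.

*Case $m<\phi w$.* Put $a_-=\phi\mu_-+k^{-1/2}$ and $a_+=\phi\mu_+-k^{-1/2}$. The measure $\rho$ with density $(a-a_-)(a_+-a)$ on $[a_-,a_+]$ satisfies (i)–(iii), where (iii) uses $B(a,\phi-a)\le C/\{a(\phi-a)\}$. If $m=0$ we are done. Otherwise we add atoms to obtain (iv).

Let $V(a)=(a^je^{-\mathrm i\pi a})_{0\le j<m}\in\mathbb C^m$. We claim that the convex cone generated by the vectors $V(a)$, $a\in(\phi\mu_-,\phi\mu_+)$, is all of $\mathbb C^m$. If not, there is a polynomial $P\ne0$ of degree less than $m$ such that $g(a)=\operatorname{Re}\{P(a)e^{-\mathrm i\pi a}\}\ge0$ on that interval. But $\Delta^mP=0$ implies
$$\sum_{j=0}^m\binom mjg(a+j)=0.$$
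So $g$ vanishes on the nonempty interval $(\phi\mu_-,\phi\mu_+-m)$, which forces $P=0$. This proves the claim.

There are thus finitely many fixed interior points $b_r$ such that the convex hull of the $V(b_r)$ contains a ball around the origin. For large $T$ the same holds, with half the radius, for
$$V_T(a)=V(a)(1+\mathrm ia/T)^{-m}.$$
Hence $-\int V_T\,d\rho=\sum_rc_rV_T(b_r)$ with $0\le c_r\le C$. Adding to $\rho$ an atom of mass $c_r$ at each $b_r$ gives (iv) and preserves (i)–(iii).

*Case $m=\phi w$.* Here $I$ is compact and $m\ge1$. Write
$$e^{-\mathrm i\pi a}(1+\mathrm ia/T)^{-m}=A(a)e^{-\mathrm i\vartheta(a)},\qquad\vartheta(a)=\pi a+m\arctan(a/T),$$
with $A>0$. Put $b_0=\phi\mu_-+k^{-1/2}$, and define $b_1,\dots,b_m$ by $\vartheta(b_j)=\vartheta(b_0)+j\pi$. On bounded sets $\vartheta'=\pi+m/T+O(T^{-3})$, so
$$b_m-b_0=m-\frac{m^2}{\pi T}+O(T^{-2}).$$
Thus (i) holds with $a_-=b_0$ and $a_+=b_m$.

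Give $b_j$ the mass $A(b_j)^{-1}\prod_{r\ne j}|b_j-b_r|^{-1}$. These masses are of order one, so (ii) and (iii) hold. The integral in (iv) is a multiple of the divided difference $P[b_0,\dots,b_m]$, which is zero. ∎

**Proof of Lemma 5.** Let $\mathcal S$ be the strip $\sigma_-<\operatorname{Re}s<\sigma_+$. By Lemma 4(i), its width is $\kappa'=\kappa+O(1/T)$. Write $d(s)$ for the distance from $s$ to $\partial\mathcal S$. The interval $[a_-,a_+]$ lies in $\mathcal S$, with $d\ge k^{-1/2}/2$ there. Put
$$N(t)=\frac k{\cosh(\pi t/\kappa')}\asymp e^{\pi(T-|t|)/\kappa'}.$$

*Step 1: a Blaschke product.* Take equally spaced nodes $x_1,\dots,x_k$ spanning a fixed compact subinterval of $(\phi\mu_-,\phi\mu_+)$. With $\xi=\pi(s-\sigma_-)/\kappa'$ and $\xi_j=\pi(x_j-\sigma_-)/\kappa'$, define
$$\mathcal B(s)=\prod_{j=1}^k\mathcal B_j(s),\qquad\mathcal B_j(s)=\frac{\sin\{(\xi-\xi_j)/2\}}{\sin\{(\xi+\xi_j)/2\}}.$$
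A direct computation gives
$$|\mathcal B_j|^2=1-\frac{2\sin(\operatorname{Re}\xi)\sin\xi_j}{\cosh(\operatorname{Im}\xi)-\cos(\operatorname{Re}\xi+\xi_j)},\qquad\frac{\mathcal B_j'}{\mathcal B_j}=\frac\pi{\kappa'}\,\frac{\sin\xi_j}{\cos\xi_j-\cos\xi}.$$
Since $\sin\xi_j\ge c$, we obtain, with $t=\operatorname{Im}s$,
$$|\mathcal B(s)|\le e^{-c\,d(s)N(t)}\ \text{ in }\mathcal S,\qquad|\mathcal B(s)|=1\ \text{ and }\ |\mathcal B'(s)|\le CN(t)\ \text{ on }\partial\mathcal S. \tag{11}$$
Schwarz's lemma gives $|\mathcal B(s)/(s-x_j)|\le C$ in $\mathcal S$. The spacing of the nodes gives
$$|\mathcal B'(x_j)|\ge c\,(c/k)^{k-1}(j-1)!\,(k-j)!\ge e^{-Ck}.$$

*Step 2: interpolating one exponential.* For $s\in\mathcal S$ and real $z$, the residue theorem gives
$$e^{sz}=\sum_{j=1}^kc_j(s)e^{x_jz}+E_s(z), \tag{12}$$
where
$$c_j(s)=\frac{\mathcal B(s)\,e^{(x_j-s)^2}}{(s-x_j)\mathcal B'(x_j)},\qquad E_s(z)=\frac{\mathcal B(s)}{2\pi\mathrm i}\int_{\partial\mathcal S}\frac{e^{\zeta z+(\zeta-s)^2}}{(\zeta-s)\mathcal B(\zeta)}\,d\zeta.$$
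By Step 1, $\sum_j|c_j(s)|\le e^{Ck}$.

On the boundary line $\zeta=\sigma_\pm+\mathrm i\tau$, the integral is $e^{\sigma_\pm z}$ times a Fourier transform of
$$\Phi(\tau)=\frac{e^{(\zeta-s)^2}}{(\zeta-s)\mathcal B(\zeta)}.$$
By Plancherel's theorem, its $\|\cdot\|_*$-norm is at most $C(\|\Phi\|_2+\|\Phi'\|_2)$. By (11) and the inequality $N(\tau)\le N(t)e^{C|\tau-t|}$, this is at most $Cd(s)^{-2}(1+N(t))$. Multiplying by $|\mathcal B(s)|$ and decreasing $c$ gives
$$\|E_s\|_*\le C\,d(s)^{-3}e^{-c\,d(s)N(t)}. \tag{13}$$

*Step 3: superposition.* Mellin inversion for $\log(1+x)$ gives
$$e^{az}\log(1+e^z)=\frac1{2\mathrm i}\int\frac{e^{sz}}{(s-a)\sin\{\pi(s-a)\}}\,ds$$
along the line $\operatorname{Re}s=a+1/k$. Let $\sigma_c=(\sigma_-+\sigma_+)/2$. Deform the line into the two segments joining $a+1/k$ to $\sigma_c\pm\mathrm i$, continued by vertical half-lines on $\operatorname{Re}s=\sigma_c$. On the segments, $d(s)\ge k^{-1/2}/4$ and the denominator has modulus at least $c/k^2$.

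Insert (12) and integrate against $\nu_*$. The terms $c_j(s)$ produce a complex measure on the nodes with total variation at most $e^{Ck}$. Let $h$ be its real part. Since $M_*(z)\log(1+e^z)$ is real, taking real parts does not increase the error.

By (13) and Minkowski's inequality, the segments contribute at most $Ck^{7/2}e^{-c\sqrt k}$ to the norm of the error, which is negligible. By conjugate symmetry, the two half-lines contribute at most
$$C\int_1^\infty|\Psi(\sigma_c+\mathrm it)|\,e^{-cN(t)}\,dt,\qquad\Psi(s)=\int\frac{\nu_*(da)}{(s-a)\sin\{\pi(s-a)\}}. \tag{14}$$

*Step 4: cancellation.* For $s=\sigma_c+\mathrm it$ with $t\ge1$,
$$|\Psi(s)|\le2e^{-\pi t}\Big|\int\frac{e^{-\mathrm i\pi a}}{s-a}\,\nu_*(da)\Big|+Ce^{-3\pi t}.$$
The difference
$$\frac1{s-a}-\frac{a^m(\mathrm iT-s)^m}{s^m(\mathrm iT-a)^m(s-a)}$$
equals $(\mathrm iT-a)^{-m}$ times a polynomial in $a$ of degree less than $m$. By Lemma 4(iv) and the inequality $T/t\le1+|t-T|$,
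$$\Big|\int\frac{e^{-\mathrm i\pi a}}{s-a}\,\nu_*(da)\Big|\le\frac{C(1+|t-T|)^m}{T^m\,t^{m+1}}\le\frac{C(1+|t-T|)^{2m+1}}{T^{2m+1}}.$$
With $\tau=t-T$, the integral in (14) is therefore at most
$$C\int_{\mathbb R}\Big\{\frac{e^{-\pi T}}{T^{2m+1}}(1+|\tau|)^{2m+1}e^{-\pi\tau}+e^{-3\pi T}e^{-3\pi\tau}\Big\}\exp\big(-ce^{-\pi\tau/\kappa'}\big)\,d\tau\le\frac{Ce^{-\pi T}}{T^{2m+1}}.$$
Since $e^{-\pi T}=k^{-\kappa}$, the lemma follows. ∎
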